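\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}

\title{Minimal heat release by Markov jump processes on finite networks, with and without detailed balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Markov jump process on a finite connected network, with fixed symmetric part of the rates, driven between two assigned distributions in a finite time. We prove that the Hamilton--Jacobi--Bellman type equations for minimal heat release, suitably completed at empty states, can be solved for all boundary data, and that every solution gives the unique global minimizer. We then restrict the control to protocols obeying detailed balance at each instant, with no bound on how fast they switch. The infimum of their entropy production is at most $1.147$ times the unrestricted minimum, and for some transitions on rings it exceeds $1.146$ times that minimum. The factor previously known was $4/3$. For rates with load-sharing factors in $[\alpha,1-\alpha]$ we find the best factor at prescribed evolution of the distribution, and show that the best finite-time factor is of order $(\alpha\ln(1/\alpha))^{-1/2}$ as $\alpha\to0$.
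\end{abstract}

\section{Introduction}

A small system in contact with a heat bath cannot be moved from one statistical state to another in a finite time without dissipation. The search for the least dissipative protocol \cite{SS} has a complete answer for overdamped Langevin dynamics: it is an optimal transport problem, and the optimal force derives from a potential \cite{AMM,AGMMM}.

Muratore-Ginanneschi, Mej\'ia-Monasterio and Peliti \cite{MMP} posed the same question for Markov jump processes. They observed that it degenerates unless the symmetric part of the rates, the \emph{reduced traffic}, is constrained. At fixed reduced traffic they derived a system of Hamilton--Jacobi--Bellman (HJB) type, which they specialized to nearest-neighbor jumps on a one-dimensional lattice. Their argument rests on the first and second variations around a strictly positive distribution. It does not show that the boundary value problem has a solution, or that a solution is the global minimizer. A recent extension to reaction networks \cite{KRH} also assumes positive trajectories. Other constraints on the time scale lead to different problems \cite{De,VS}.

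On a chain every force is conservative, so the protocols of \cite{MMP} obey detailed balance and can be realized by moving energy levels. Remlein and Seifert \cite{RS} found that on networks with cycles the optimal force is in general not conservative. This raises the question of how much is lost by controlling energy levels only. Van der Meer and Dechant \cite{MD} proved that the conservative force reproducing a given evolution of the distribution dissipates at most $4/3$ times the minimum for that evolution, and that $4/3$ is sharp. They noted that the best conservative protocol between given end states might do better. That problem is discussed in \cite{DM}, but to our knowledge no smaller factor has been proved. For rates with load-sharing factors in $[\alpha,1-\alpha]$, the factor $1/\sqrt{\alpha(1-\alpha)}$ is obtained in \cite{MD}, and its improvement is left there as an open problem.

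The aim of this paper is to solve the control problem of \cite{MMP} on an arbitrary finite connected network with time-independent reduced traffic, and to determine the cost of imposing detailed balance. Theorem~\ref{th:hjb} gives existence, uniqueness and global optimality for all boundary data. States are allowed to be empty, at the price of adding a matrix inequality to the equations. Theorem~\ref{th:db} compares the minimal entropy production $\cS_\star$ with the infimum $\cS_c$ over conservative protocols, which may switch arbitrarily fast. The least constant $\kappa_\star$ such that $\cS_c\le\kappa_\star\cS_\star$ for all such networks and all data satisfies
\[
1.146<\kappa_\star\le1.147 .
\]
The worst-case excess is therefore less than half of what the bound $4/3$ allows. The reason is that the conservative dissipation is not convex in the velocity of the distribution, and can be lowered by switching rapidly between two amplitudes of one force. Theorem~\ref{th:ls} answers the question of \cite{MD} on load-sharing factors.

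Several of our tools come from elsewhere. Duality with Hamilton--Jacobi subsolutions was developed for quadratic transport costs on graphs in \cite{GLM,EMW}. Fast switching is the classical relaxation device of the calculus of variations \cite{ET}. At prescribed evolution, comparing conservative and optimal currents is an instance of the ``price of anarchy'' of routing games \cite{RT,Ro,CSS}. Estimate (\ref{43}) and part (i) of Theorem~\ref{th:ls} follow the method of those papers. The ring with one slow link is the example used in \cite{MD}.

The paper is organized as follows. In \S\ref{sec:jump} and \S\ref{sec:cost} we describe the dynamics and the cost. In \S\ref{sec:oc} we solve the unrestricted problem. In \S\ref{sec:db} we impose detailed balance, and in \S\ref{sec:ring} we give the example behind the lower bound on $\kappa_\star$. Load-sharing factors are treated in \S\ref{sec:ls}. Two inequalities in one real variable are proved in the appendices.

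\section{Markov jump process on a network}
\label{sec:jump}

The state space $\mathbb S$ is the vertex set of a finite connected simple graph with $N\ge2$ vertices. We fix an orientation $e=(x,y)$ of each edge, put $\nabla_eB=B_y-B_x$, and denote by $\nabla^*$ the adjoint of $\nabla$ for the Euclidean products $\ip{\cdot}{\cdot}$. The rate of jumps from $x$ to $y$ is
\begin{equation}\label{rates}
\mathsf K_t(y|x)=G_{xy}\,e^{A_{xy}(t)/2}.
\end{equation}
The reduced traffic $G_{xy}=G_{yx}$ is given and constant in time. It is positive on edges, where we also write $G_e$, and zero otherwise. The control is the antisymmetric function $A$.

For a positive distribution $m$, the thermodynamic force is $F_{xy}=A_{xy}+\ln(m_x/m_y)$. The master equation reads
\begin{equation}\label{master}
\dot m=\nabla^*j,\qquad j_e=\omega_e(m)\,g(F_e),
\end{equation}
where
\[
\omega_e(m)=G_e\sqrt{m_xm_y},\qquad g(F)=2\sinh(F/2).
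\]

Fix a horizon $T>0$ and probability distributions $m_o,m_f$, not necessarily positive. A \emph{protocol} is a measurable $A$, locally bounded on $(0,T)$, together with a solution $m$ of (\ref{master}) which is positive on $(0,T)$ and tends to $m_o$ and $m_f$ at the two ends. It is \emph{conservative}, or obeys detailed balance, if $A_{xy}=\beta(U_x-U_y)$ for some energies $U_x(t)$, where $\beta$ is the inverse temperature. Equivalently, $F=\nabla\psi$ for some $\psi(t)\in\mathbb R^{\mathbb S}$.

\section{Entropy production as a convex cost}
\label{sec:cost}

The entropy production of a protocol is $\cS=\int_0^T\ip{j}{F}\,dt$. The released heat $\mathcal Q$ satisfies $\beta\mathcal Q=\cS-S(m_f)+S(m_o)$, with $S$ the Gibbs--Shannon entropy \cite{MMP}. Minimizing the heat thus amounts to minimizing $\cS$.

On an edge with $\omega>0$ we have $jF=\ell(\omega,j):=2j\arsinh(j/2\omega)$. The derivative of $\ell$ in $j$ is $F+2\tanh(F/2)$, so $\ell$ is strictly convex in $j$. Its Legendre transform is $\omega\eta$, where
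\begin{equation}\label{eta}
\eta(b)=\max_F\,(b-F)\,g(F)\ \ge\ b^2/4 .
\end{equation}
Hence $\ell(\omega,j)=\sup_b\{bj-\omega\eta(b)\}$. We use this formula also for $\omega=0$, where it gives $0$ if $j=0$ and $+\infty$ otherwise. For any vector $m\ge0$ put
\[
\sigma(m,j)=\sum_e\ell(\omega_e(m),j_e),\qquad
\cH(m,B)=\sum_e\omega_e(m)\,\eta(\nabla_eB).
\]
Since $\omega_e$ is concave and $\eta\ge0$, the function $\sigma$ is jointly convex and lower semicontinuous. Moreover
\begin{equation}\label{young}
\ip{\nabla B}{j}\le\sigma(m,j)+\cH(m,B).
\end{equation}
Equality holds if and only if $j_e=\omega_e(m)g(F_e)$ on every edge, with $F$ determined by
\begin{equation}\label{FB}
F_{xy}+2\tanh(F_{xy}/2)=B_y-B_x .
\end{equation}

A pair $(m,j)$ is \emph{admissible} if $m$ is an absolutely continuous path of probability distributions from $m_o$ to $m_f$, the current $j$ is integrable, and $\dot m=\nabla^*j$. Its cost is $\cS(m,j)=\int_0^T\sigma(m,j)\,dt$, and $\cS_\star$ denotes the infimum of the cost. On probability distributions $\ell(\omega_e,j_e)\ge\ell(G_e,j_e)$, which is superlinear in $j_e$. Every protocol of finite cost therefore gives an admissible pair. Admissible pairs are more general, because they allow empty states, near which the rates may be unbounded.

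We shall use a reference pair $(m^+,j^+)$. The path $m^+$ goes linearly from $m_o$ to the uniform distribution at time $T/2$, and then linearly to $m_f$. By connectedness we can choose $j^+$ piecewise constant. Since $m_x^+(t)\ge2\min(t,T-t)/(NT)$, the cost density has at most logarithmic singularities. Thus
\begin{equation}\label{ref}
\cS(m^+,j^+)\le\int_0^T\sigma(m^+/2,j^+)\,dt<\infty .
\end{equation}

\section{Optimal control by unrestricted forces}
\label{sec:oc}

Given $B$, define $F$ by (\ref{FB}) and introduce the matrices
\[
\mathsf H_{xy}=G_{xy}\sinh\frac{F_{yx}}2,\qquad
\mathsf M_{xy}=\frac{G_{xy}}2\,\eta(B_y-B_x)=2G_{xy}\sinh\frac{F_{xy}}2\tanh\frac{F_{xy}}2 .
\]
The first is antisymmetric. The second is symmetric with nonnegative entries. Following \cite{MMP}, we work with the amplitude $\phi=\sqrt m$. The \emph{HJB system} is
\begin{subequations}\label{hjb}
\begin{align}
\dot\phi&=\mathsf H\phi,\label{hjba}\\
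(\diag\dot B+\mathsf M)\,\phi&=0,\label{hjbb}\\
\diag\dot B+\mathsf M&\le0\quad\text{as a quadratic form}.\label{hjbc}
\end{align}
\end{subequations}
A \emph{solution} is a pair $(\phi,B)$ which satisfies (\ref{hjb}) almost everywhere and has the following properties:
\begin{itemize}
\item $\phi\ge0$ is continuous on $[0,T]$ and locally Lipschitz on $(0,T)$, with $\phi(0)^2=m_o$ and $\phi(T)^2=m_f$;
\item each $B_x:(0,T)\to\mathbb R$ is nonincreasing, and the singular part of the measure $dB_x$ is carried by $\{t:\phi_x(t)=0\}$.
\end{itemize}
Up to the sign of $B$, equations (\ref{FB}), (\ref{hjba}) and (\ref{hjbb}) are those of \cite{MMP}. No restriction to nearest neighbors is needed, since the $N-1$ independent differences of $B$ determine the force on every edge.

We call $B\in C^1([0,T];\mathbb R^{\mathbb S})$ a \emph{subsolution} if it satisfies (\ref{hjbc}). Because $\mathsf M$ has nonnegative entries, it is enough to test (\ref{hjbc}) on nonnegative vectors. So (\ref{hjbc}) is equivalent to
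\begin{equation}\label{sub}
\ip{\dot B}{\mu}+\cH(\mu,B)\le0\qquad\text{for all }\mu\ge0 .
\end{equation}
We write $D(B)=\ip{B(T)}{m_f}-\ip{B(0)}{m_o}$.

\begin{theorem}\label{th:hjb}
For the rates (\ref{rates}) on a finite connected network, and for all $T,m_o,m_f$, the following hold.
\begin{itemize}
\item[(i)] Exactly one admissible pair has cost $\cS_\star$. The value $\cS_\star$ is also the infimum of $\cS$ over protocols, and the supremum of $D(B)$ over subsolutions.
\item[(ii)] The HJB system has a solution. For every solution, $m=\phi^2$ and $j=\omega(m)g(F)$ form the minimizing pair.
\item[(iii)] On an open interval where $\phi>0$, (\ref{hjbc}) follows from (\ref{hjbb}), and solutions are real analytic. In particular, any positive classical solution of (\ref{hjba}), (\ref{hjbb}) with the assigned end states gives the global minimizer.
\end{itemize}
\end{theorem}

The proof occupies the rest of this section.

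\subsection{Duality}

We use the following minimax theorem \cite[Ch.~6, \S2]{AE}. Let $X,Y$ be convex sets, with $X$ carrying a topology. Let $f:X\times Y\to\mathbb R$ be convex and lower semicontinuous in the first variable and concave in the second. If $f(\cdot,y_0)$ has compact sublevel sets for some $y_0$, then $\min_X\sup_Yf=\sup_Y\inf_Xf$.

Let $X$ be the set of integrable pairs $(m,j)$ of finite cost such that $m(t)$ is a probability distribution for almost every $t$, with the weak $L^1$ topology. Let $Y=C^1([0,T];\mathbb R^{\mathbb S})$ and
\[
f=\cS(m,j)+D(B)-\int_0^T\big(\ip{\dot B}{m}+\ip{\nabla B}{j}\big)\,dt .
\]
The sublevel sets of $\cS$ are convex, closed by Fatou's lemma, and uniformly integrable by superlinearity. They are therefore weakly compact, and the minimax theorem applies with $y_0=0$. The supremum of $f$ over $B$ is $\cS$ on admissible pairs and $+\infty$ on the others. In view of (\ref{ref}), a minimizer exists and $\cS_\star=\sup_Y\inf_Xf$.

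For $B\in Y$, let $\gamma(t)$ be the maximum of $\ip{\dot B}{\mu}+\cH(\mu,B)$ over probability distributions $\mu$. It is continuous, and $\tilde B_x(t)=B_x(t)-\int_0^t\gamma$ is a subsolution. Take $m$ piecewise constant and nearly maximizing, and take $j$ with equality in (\ref{young}). This shows that
\[
\inf_Xf\le D(B)-\int_0^T\gamma\,dt=D(\tilde B).
\]
Conversely, for a subsolution and an admissible pair,
\begin{equation}\label{gap}
\cS(m,j)-D(B)=\int_0^T\!\big[\sigma+\cH-\ip{\nabla B}{j}\big]dt+\int_0^T\!\big[-\ip{\dot B}{m}-\cH\big]dt ,
\end{equation}
and both integrands are nonnegative. Hence $\cS_\star$ is the supremum of $D$ over subsolutions.

\subsection{Construction of the field $B$}

Choose subsolutions $B^n$ with $D(B^n)\to\cS_\star$. Since $B=0$ is a subsolution, we may assume $D(B^n)\ge0$. Testing (\ref{sub}) on the indicators of a vertex and of an edge $e=(x,y)$ gives
\begin{equation}\label{test}
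\dot B^n_x\le0,\qquad G_e\,\eta(\nabla_eB^n)\le-\dot B^n_x-\dot B^n_y .
\end{equation}
Applying (\ref{young}) and (\ref{sub}) at $m^+/2$, we get
\[
0\le D(B^n)=\int_0^T\!\big(\ip{\dot B^n}{m^+}+\ip{\nabla B^n}{j^+}\big)dt
\le\int_0^T\!\Big(\tfrac12\ip{\dot B^n}{m^+}+\sigma(m^+/2,j^+)\Big)dt .
\]
By (\ref{ref}), the variation of $B^n$ on each compact subinterval of $(0,T)$ is bounded uniformly in $n$. By (\ref{test}) and (\ref{eta}), $\nabla B^n(t_n)$ is then bounded for suitable $t_n\in[T/3,2T/3]$. Adding a constant to all components of $B^n$ changes neither $D$ nor (\ref{sub}). As the graph is connected, we may thus assume that $B^n$ is locally uniformly bounded.

By Helly's theorem, a subsequence converges pointwise on $(0,T)$ to a function $B$ with nonincreasing components. The measures $-\dot B^n\,dt$ converge to $\nu=-dB$ against continuous functions of compact support.

\subsection{Existence of a solution and uniqueness of the minimizer}

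Let $(m,j)$ be \emph{any} minimizer, and put $\phi=\sqrt m$. Both integrals in (\ref{gap}) tend to zero along $B^n$. By Fatou's lemma applied to the first, equality holds in (\ref{young}) almost everywhere for the limit $B$. Thus $j=\omega(m)g(F)$. The second integral, together with (\ref{sub}), gives the relations between measures on $(0,T)$
\[
\ip{m}{d\nu}=\cH(m,B)\,dt,\qquad \ip{\mu}{d\nu}\ge\cH(\mu,B)\,dt\quad(\mu\ge0).
\]
The singular part of the first relation says that the singular part of $dB_x$ is carried by $\{m_x=0\}$. The absolutely continuous part of the second, for rational $\mu$, gives (\ref{hjbc}). The absolutely continuous part of the first says that this semidefinite form vanishes at $\phi$, which gives (\ref{hjbb}).

The master equation now reads $\dot m_x=2\phi_x(\mathsf H\phi)_x$, with $\mathsf H$ locally bounded. Differentiating $\sqrt{m_x+\varepsilon}$ and letting $\varepsilon\to0$, we find by dominated convergence that $\phi$ is locally Lipschitz and
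\[
\dot\phi_x=\mathbf 1_{\{\phi_x>0\}}\,(\mathsf H\phi)_x .
\]
If $\phi_x=0$, then (\ref{hjbb}) forces $\mathsf M_{xy}\phi_y=0$ for every $y$, hence also $\mathsf H_{xy}\phi_y=0$. The indicator can therefore be dropped, and $(\phi,B)$ is a solution.

The field $B$ was constructed without reference to the minimizer. So the amplitudes $\phi,\phi'$ of two minimizers solve the same linear equation (\ref{hjba}). Since $\mathsf H$ is antisymmetric, $|\phi-\phi'|^2$ is constant on $(0,T)$, and it tends to zero as $t\to0$. Thus $\phi=\phi'$, and the currents agree too.

The minimizing current is locally bounded. For $0<\varepsilon<1$ the pair $(1-\varepsilon)(m,j)+\varepsilon(m^+,j^+)$ is positive on $(0,T)$, so it comes from a protocol. By convexity its cost tends to $\cS_\star$ as $\varepsilon\to0$. This completes the proof of (i).

\subsection{Every solution is globally optimal}

Let $(\phi,B)$ be any solution, and put $m=\phi^2$, $j=\omega(m)g(F)$. Then $\dot m=\nabla^*j$. Let $(m',j')$ be admissible, with $m'=m_o$ near $0$ and $m'=m_f$ near $T$. For continuity points $s<t$ of $B$, the product rule together with (\ref{young}) and (\ref{hjb}) gives
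\begin{equation}\label{calib}
\ip{B}{m}\Big|_s^t=\int_s^t\sigma(m,j),\qquad \ip{B}{m'}\Big|_s^t\le\int_s^t\sigma(m',j').
\end{equation}
Here the singular part of $dB$ contributes zero to the first relation and a nonpositive term to the second. For $s$ near $0$ and $t$ near $T$ it follows that
\[
\int_s^t\sigma(m,j)\le\cS(m',j')+\ip{B(t)}{m(t)-m_f}-\ip{B(s)}{m(s)-m_o}.
\]

As $s\to0$, $B(s)$ is bounded below by monotonicity, and $\ip{B(s)}{m(s)}$ is bounded above by (\ref{calib}). So $B_x(s)$ stays bounded whenever $m_o(x)>0$. These states contribute $o(1)$ to $\ip{B(s)}{m(s)-m_o}$, and the others contribute at least $-o(1)$. In the same way $\ip{B(t)}{m(t)-m_f}\le o(1)$ as $t\to T$. Hence $\cS(m,j)\le\cS(m',j')$.

Now let $(m',j')$ be the minimizer, run faster by a factor $\theta>1$ and kept at rest near both ends. Since $\ell(\omega,\theta j)\le\theta^2\ell(\omega,j)$, its cost is at most $\theta\cS_\star$. Letting $\theta\to1$ gives $\cS(m,j)\le\cS_\star$. So $(m,j)$ is admissible and is the minimizer, which proves (ii).

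Finally, where $\phi>0$, equation (\ref{hjbb}) gives $\dot B_x\le0$ and the familiar ground state identity
\[
\ip{\xi}{(\diag\dot B+\mathsf M)\xi}=-\sum_{e=(x,y)}\mathsf M_{xy}\,\phi_x\phi_y\Big(\frac{\xi_x}{\phi_x}-\frac{\xi_y}{\phi_y}\Big)^2\le0 .
\]
There $dB$ has no singular part, and (\ref{hjba}), (\ref{hjbb}) form an ordinary differential equation with analytic right-hand side. This proves (iii). \qed

\section{Optimal control under detailed balance}
\label{sec:db}

Let $\cS_c$ be the infimum of $\cS$ over conservative protocols.

\begin{theorem}\label{th:db}
Consider the rates (\ref{rates}) on finite connected networks.
\begin{itemize}
\item[(i)] For every network and all $T,m_o,m_f$,
\[
\cS_\star\le\cS_c\le1.147\,\cS_\star .
\]
More precisely, given a protocol of finite cost $\cS$ and $\varepsilon>0$, there is a conservative protocol with the same end states and cost at most $1.147\,\cS+\varepsilon$, whose distribution stays within $\varepsilon$ of the given one at all times.
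\item[(ii)] There are a ring, a reduced traffic, a horizon and positive end states for which $\cS_c>1.146\,\cS_\star$.
\item[(iii)] A given network has $\cS_c=\cS_\star$ for all $T,m_o,m_f$ if and only if it is a tree.
\end{itemize}
\end{theorem}

Part (iii) shows that the advantage of nonconservative forces found in \cite{RS} survives fast switching. We prove (i) and (iii) here, and (ii) in \S\ref{sec:ring}.

\subsection{Conservative forces at prescribed velocity}

Let $q_e:\mathbb R\to\mathbb R$ be smooth bijections with $q_e'>0$. For $m>0$ and $v$ with $\sum_xv_x=0$, the equation
\begin{equation}\label{pot}
\nabla^*\big(\omega(m)\,q(\nabla\psi)\big)=v
\end{equation}
has a solution $\psi$, unique up to a constant. Indeed, it is the critical point equation of $\sum_e\omega_e\int_0^{\nabla_e\psi}q_e-\ip{\psi}{v}$, which is strictly convex and superlinear modulo constants. By the implicit function theorem, $\nabla\psi$ is smooth in $(m,v)$.

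For $q=g$ this is the known statement \cite{DM} that a unique conservative force produces the velocity $v$. Its entropy production rate is $\sigma_c(m,v)=\ip{\psi}{v}$. For $0\le\theta\le1$ we have $|g(\theta b)|\le\theta|g(b)|$, and so $\eta(b)\le b\,g(b)/4$. Whenever $\nabla^*j=v$, (\ref{young}) gives
\begin{equation}\label{43}
\sigma_c(m,v)=\ip{\nabla\psi}{j}\le\sigma(m,j)+\cH(m,\psi)\le\sigma(m,j)+\tfrac14\sigma_c(m,v).
\end{equation}
This is the bound $\sigma_c\le\frac43\sigma$ of \cite{MD}. We need it only near the ends of the horizon.

\subsection{Switching between two amplitudes}

In this subsection and the next we fix
\[
\kappa=1.147,\qquad(\lambda_1,\lambda_2)=(0.65,\,1),\qquad(p_1,p_2)=(0.7939,\,0.2061).
\]
Appendix~\ref{ap:up} proves that
\begin{equation}\label{key}
\kappa\,\eta(b)\le\sum_{i=1}^2p_i\,(\kappa-\lambda_i)\,b\,g(\lambda_ib)\qquad\text{for all }b\in\mathbb R .
\end{equation}
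The use of two amplitudes is suggested by (\ref{FB}): the optimal force is close to $\nabla B/2$ on weakly driven edges, and asymptotic to $\nabla B$ on strongly driven ones.

\begin{lemma}\label{lem:split}
For $m>0$ and $\sum_xv_x=0$ there are velocities $v_1,v_2$, of zero sum and continuous in $(m,v)$, such that $v=p_1v_1+p_2v_2$ and
\[
p_1\sigma_c(m,v_1)+p_2\sigma_c(m,v_2)\le\kappa\,\sigma(m,j)\qquad\text{whenever }\nabla^*j=v .
\]
\end{lemma}

\begin{proof}
Solve (\ref{pot}) with $q(b)=\sum_ip_i\,g(\lambda_ib)$, and put $v_i=\nabla^*(\omega\,g(\lambda_i\nabla\psi))$. Then $v=\sum_ip_iv_i$ and $\sigma_c(m,v_i)=\lambda_i\ip{\psi}{v_i}$. Multiply (\ref{key}) at $b=\nabla_e\psi$ by $\omega_e$ and sum over the edges:
\[
\kappa\,\cH(m,\psi)\le\sum_ip_i(\kappa-\lambda_i)\ip{\psi}{v_i}=\kappa\ip{\psi}{v}-\sum_ip_i\,\sigma_c(m,v_i).
\]
By (\ref{young}), $\ip{\psi}{v}-\cH(m,\psi)\le\sigma(m,j)$, and the claim follows.
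\end{proof}

\subsection{Construction of the conservative protocol}

Let $(m,j)$ come from a protocol of finite cost, and fix $0<\delta<T/2$. Divide $[\delta,T-\delta]$ into intervals $I_k=[t_k,t_k+\tau]$. Let $m^k,j^k$ be the averages of $m,j$ over $I_k$, and let $v_1^k,v_2^k$ be given by Lemma~\ref{lem:split} at $(m^k,\nabla^*j^k)$.

On $I_k$, let $\tilde m$ start from $m(t_k)$, move with velocity $v_1^k$ for a time $p_1\tau$, and then with velocity $v_2^k$ for a time $p_2\tau$. It arrives exactly at $m(t_k+\tau)$. Outside $[\delta,T-\delta]$ put $\tilde m=m$.

The pairs $(m^k,j^k)$ lie in a compact set of positive distributions and bounded currents which does not depend on $\tau$. Hence the $v_i^k$ are bounded, and $\tilde m-m^k$ and $\tilde m-m$ are $O(\tau)$ on $I_k$, uniformly in $k$. For small $\tau$ the path $\tilde m$ is thus positive and locally Lipschitz on $(0,T)$. By (\ref{pot}) it is realized by a conservative protocol.

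We use the uniform continuity of $\sigma_c$ on compact sets, then Lemma~\ref{lem:split}, then Jensen's inequality. As $\tau\to0$,
\[
\int_\delta^{T-\delta}\!\sigma_c(\tilde m,\dot{\tilde m})\,dt
\le\kappa\sum_k\tau\,\sigma(m^k,j^k)+o(1)
\le\kappa\int_\delta^{T-\delta}\!\sigma(m,j)\,dt+o(1).
\]
By (\ref{43}), the two end intervals cost at most $4/3$ times their original cost, which tends to zero with $\delta$. Choosing first $\delta$ and then $\tau$ small proves the second statement of Theorem~\ref{th:db}(i). The first follows by Theorem~\ref{th:hjb}(i). \qed

\subsection{Lower bounds from short transitions}

Restricting the forces to gradients replaces $\cH$ by
\[
\cH_c(m,B)=\sup_\psi\sum_e\omega_e(m)\,(\nabla_eB-\nabla_e\psi)\,g(\nabla_e\psi).
\]
The next criterion applies to all conservative protocols, however fast they switch.

\begin{lemma}\label{lem:short}
Let $\kappa\ge1$. Suppose that $\cH_c(\bar m,\kappa B)<\kappa\,\cH(\bar m,B)$ for some positive distribution $\bar m$ and some $B\in\mathbb R^{\mathbb S}$. Then $\cS_c>\kappa\,\cS_\star$ for a suitable horizon and positive end states.
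\end{lemma}

\begin{proof}
Let $\bar j$ give equality in (\ref{young}) at $(\bar m,B)$. Put $v=\nabla^*\bar j$, $m_o=\bar m$ and $m_f=\bar m+Tv$, with $T$ small. The protocol with constant current $\bar j$ shows that
\begin{equation}\label{short}
\cS_\star\le T\big[\ip{B}{v}-\cH(\bar m,B)\big]+o(T).
\end{equation}
Suppose that $\cS_c\le\kappa\cS_\star$ along a sequence $T\to0$. Choose conservative protocols of cost $\cS\le\kappa\cS_\star+T^2=O(T)$. Considering $|F_e|\le1$ and $|F_e|>1$ separately gives $|j_e|\le\mathrm{const}+j_eF_e$. Therefore $m(t)=\bar m+O(T)$ uniformly in $t$.

We can then write $\omega_e(m(t))=(1-\varepsilon)\omega_e(\bar m)+r_e$, with $0\le r_e\le2\varepsilon\,\omega_e(\bar m)$ and $\varepsilon=O(T)$. Since $F$ is a gradient,
\begin{align*}
\kappa\ip{B}{\dot m}-\ip{j}{F}&=\sum_e\omega_e(m)\,(\kappa\nabla_eB-F_e)\,g(F_e)\\
&\le(1-\varepsilon)\,\cH_c(\bar m,\kappa B)+2\varepsilon\,\cH(\bar m,\kappa B).
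\end{align*}
Integration gives $\cS\ge T[\kappa\ip{B}{v}-\cH_c(\bar m,\kappa B)]-o(T)$. Together with (\ref{short}), this contradicts the hypothesis.
\end{proof}

We can now prove Theorem~\ref{th:db}(iii). On a tree every force is a gradient, so $\cS_c=\cS_\star$. If there is a cycle, let $B$ take the values $1$ and $2$ at two consecutive vertices of it, and $0$ elsewhere. Write $F(b)$ for the solution of $F+2\tanh(F/2)=b$. The forces (\ref{FB}) sum to $2F(1)-F(2)$ along the cycle. This is not zero, because $F(0)=0$ and $F$ is strictly convex on $[0,\infty)$. So these forces do not form a gradient.

Each edge term in $\cH_c$ is bounded above and tends to $-\infty$ as $|\nabla_e\psi|\to\infty$, so the supremum is attained. Each term is maximal only at the force (\ref{FB}). Hence $\cH_c(\bar m,B)<\cH(\bar m,B)$ for any $\bar m>0$, and Lemma~\ref{lem:short} applies with $\kappa=1$. \qed

\section{Example: a ring with one slow link}
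\label{sec:ring}

Take the states $0,\dots,n$, with the chain of edges $(k-1,k)$ and the closing edge $(0,n)$. Let $\bar m$ be uniform. Given $W,w,d>0$, choose $G$ so that $\omega_e(\bar m)=Wn/d^2$ on the chain and $\omega_e(\bar m)=w$ on the closing edge. Put $B_k=kd/n$. By (\ref{eta}),
\begin{equation}\label{ring1}
\cH(\bar m,B)\ge W/4+w\,\eta(d).
\end{equation}

To bound $\cH_c(\bar m,\kappa B)$, put $s=\kappa d/n$. The product $(s-F)(g(F)-F)$ is nonpositive for $F\notin[0,s]$. Therefore
\[
(s-F)\,g(F)\le(s-F)F+s\,(g(s)-s)\qquad\text{for all }F,
\]
and the last term is $O(n^{-4})$. Write $\psi_n-\psi_0=\lambda d$. By concavity of $(s-F)F$, the chain contributes at most $W\lambda(\kappa-\lambda)+O(n^{-2})$, uniformly in $\psi$. The closing edge contributes $wd\,(\kappa-\lambda)g(\lambda d)$. Both main terms are negative for $\lambda\notin[0,\kappa]$. Hence
\begin{equation}\label{ring2}
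\cH_c(\bar m,\kappa B)\le\max_{0\le\lambda\le\kappa}(\kappa-\lambda)\big[W\lambda+wd\,g(\lambda d)\big]+O(n^{-2}).
\end{equation}

Now choose
\[
\kappa=1.146,\qquad W=8.02,\qquad d=21,\qquad w=\tfrac12e^{-10.5}.
\]
Since $\eta(21)\ge2g(19)$, (\ref{ring1}) gives
\[
\kappa\,\cH(\bar m,B)\ge1.146\,(2.005+e^{-1}-e^{-20})>2.7193 .
\]
Since $g(F)\le e^{F/2}$, the function maximized in (\ref{ring2}) is at most
\begin{equation}\label{Phi}
\Phi(\lambda)=(1.146-\lambda)\big(8.02\,\lambda+10.5\,e^{10.5(\lambda-1)}\big).
\end{equation}
Appendix~\ref{ap:low} shows that $\Phi<2.7192$. For large $n$, Lemma~\ref{lem:short} therefore proves Theorem~\ref{th:db}(ii). \qed

\section{Load-sharing factors}
\label{sec:ls}

As in \cite{MD}, we now replace (\ref{rates}) by
\[
\mathsf K_t(y|x)=G_{xy}\,e^{\alpha_{xy}A_{xy}(t)},\qquad\alpha_{xy}=1-\alpha_{yx}\in[\alpha,1-\alpha],
\]
where $0<\alpha\le1/2$ and the $\alpha_{xy}$ are constant in time. On $e=(x,y)$, with $\alpha_e=\alpha_{xy}$, the current is
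\[
j_e=\omega_e\,g_{\alpha_e}(F_e),\qquad\omega_e=G_e\,m_x^{1-\alpha_e}m_y^{\alpha_e},\qquad g_a(F)=e^{aF}(1-e^{-F}).
\]
We define $\eta$, $\cH$, $\cH_c$ and $\sigma_c$ as before, using $g_{\alpha_e}$ on the edge $e$. For $m>0$ we put $\sigma(m,j)=\ip{j}{F}$, and $\cS_\star$ is now the infimum over protocols. Inequality (\ref{young}) holds by the definition of $\eta$, with equality at the maximizing forces. The proof of Lemma~\ref{lem:short} applies unchanged.

For $0<u<F$ put
\[
R_\alpha(u,F)=\frac{(F-u)\,g_\alpha(u)}{F\,g_\alpha(F)}=\Big(1-\frac uF\Big)\,e^{-\alpha(F-u)}\,\frac{1-e^{-u}}{1-e^{-F}} ,
\]
and let $\rho_\alpha=\sup R_\alpha$ and $P_\alpha=1/(1-\rho_\alpha)$.

\begin{theorem}\label{th:ls}
Consider all finite connected networks with constant load-sharing factors in $[\alpha,1-\alpha]$.
\begin{itemize}
\item[(i)] $P_\alpha$ is finite, and it is the least constant such that $\sigma_c(m,\nabla^*j)\le P_\alpha\,\sigma(m,j)$ for all $m>0$ and all $j$.
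\item[(ii)] $P_\alpha=(1+o(1))\,(2\alpha\ln(1/\alpha))^{-1/2}$ as $\alpha\to0$.
\item[(iii)] The least constant $\kappa_\star(\alpha)$ such that $\cS_c\le\kappa_\star(\alpha)\,\cS_\star$ for all data is at most $P_\alpha$. As $\alpha\to0$, it is at least $(\frac12-o(1))P_\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
All three factors of $R_\alpha$ are at most $1$. When $F\ge2u$, the third is at most $1/(1+e^{-u})$. Hence, along any sequence of triples $(\alpha,u,F)$,
\begin{equation}\label{R1}
R_\alpha(u,F)\to1\quad\Longrightarrow\quad u/F\to0,\quad u\to\infty,\quad\alpha F\to0 .
\end{equation}
This is impossible at fixed $\alpha$, so $\rho_\alpha<1$.

(i) The function $R_a$ decreases in $a$, and $g_a(-F)=-g_{1-a}(F)$. So $\eta(b)\le\rho_\alpha\,b\,g_{\alpha_e}(b)$ on each edge, and the argument of (\ref{43}) gives the inequality.

For sharpness, fix $0<u<F$. Take the ring with all $\alpha_e=\alpha$, with $\omega_e=1$ on the chain and $\omega_e=1/(n\,g_\alpha(nF))$ on the closing edge. The potential $\psi_k=kF$ sends a current $g_\alpha(F)$ through the chain and $1/n$ through the closing edge. Thus $\sigma_c\ge nFg_\alpha(F)$. The same velocity results from a current $g_\alpha(u)$ through the chain and $g_\alpha(F)-g_\alpha(u)+1/n$ through the closing edge. Since $g_\alpha(X+s)\ge e^{\alpha s}g_\alpha(X)$ for $X,s>0$, the latter current needs a force $nF+O(\ln n)$. This choice costs
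\[
n\big[u\,g_\alpha(u)+F\big(g_\alpha(F)-g_\alpha(u)\big)\big]+O(\ln n)=nFg_\alpha(F)\,\big(1-R_\alpha(u,F)\big)+O(\ln n).
\]
Let $n\to\infty$ and optimize over $u$ and $F$.

(ii) Put $\Lambda=\ln(1/\alpha)$ and $\varepsilon=\sqrt{2\alpha\Lambda}$. If $u\to\infty$ and $u/F\to0$, then
\begin{equation}\label{R2}
-\ln R_\alpha=(1+o(1))\,\big(u/F+\alpha F+e^{-u}\big).
\end{equation}
The choice $u=\Lambda/2$, $F=\sqrt{u/\alpha}$ gives $-\ln\rho_\alpha\le(1+o(1))\varepsilon$. Conversely, choose $u,F$ with $-\ln R_\alpha\le-\ln\rho_\alpha+\varepsilon^2$. By (\ref{R1}), the expansion (\ref{R2}) applies. It gives $e^{-u}\le2\varepsilon$ for small $\alpha$, hence $u\ge(\frac12-o(1))\Lambda$. Then $u/F+\alpha F\ge2\sqrt{\alpha u}\ge(1-o(1))\varepsilon$. So $1-\rho_\alpha=(1+o(1))\varepsilon$.

(iii) The upper bound follows by applying (i) at each time. For the lower bound, fix $0<\theta<1/2$ and put $\kappa=\theta/\varepsilon$. Use the ring of \S\ref{sec:ring}, with $\alpha_e=1/2$ on the chain, $\alpha_e=\alpha$ on the closing edge, and
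\[
w=1,\qquad d=\frac1{2\alpha\kappa},\qquad W=\frac d{2\kappa}.
\]
Estimates (\ref{ring1}) and (\ref{ring2}) hold with $g_\alpha$ on the closing edge. For $s=\lambda/\kappa\in[0,1]$,
\[
(\kappa-\lambda)\,d\,g_\alpha(\lambda d)\le\kappa d\,(1-s)e^{s/2}\le\kappa d-\lambda d/2,
\qquad W\lambda(\kappa-\lambda)\le\lambda d/2 .
\]
Hence $\cH_c(\bar m,\kappa B)\le\kappa d+O(n^{-2})$. For small $\alpha$ we have $d>1$, and the trial force $\ln d$ gives $\eta(d)\ge d-\ln d-1$. So
\[
\kappa\,\cH(\bar m,B)\ge\kappa d+d/8-\kappa(1+\ln d).
\]
Lemma~\ref{lem:short} thus applies for large $n$ if $16\alpha\kappa^2(1+\ln d)<1$. Since $\ln d=(\frac12+o(1))\Lambda$, the left side tends to $4\theta^2<1$. Hence $\kappa_\star(\alpha)\ge\theta/\varepsilon$ for small $\alpha$, and (ii) completes the proof.
\end{proof}

\section{Conclusions}

On a finite connected network with fixed reduced traffic, the minimal heat release is attained by a unique evolution of probabilities and currents. It is characterized by the equations of \cite{MMP}, completed by conditions which matter only when some state is empty. Imposing detailed balance costs nothing on trees. In general it raises the infimum of the entropy production by at most $14.7\%$, and in some cases by more than $14.6\%$. With strongly asymmetric load sharing the loss is unbounded, and fast switching does not change its order of growth.

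We have located $\kappa_\star$ in an interval of length $10^{-3}$, but we have no closed form for it. Our conservative protocols approach their bound as the switching period tends to zero. Infinite state spaces, and the cost of a bound on the switching rate, are not treated here.

\appendix

\section{Proof of inequality (\ref{key})}
\label{ap:up}

Both sides are even in $b$. Put $b=2z$ with $z\ge0$, and let
\[
a=p_1(\kappa-\lambda_1)=0.3945683,\qquad c=p_2(\kappa-\lambda_2)=0.0302967 .
\]
The claim becomes
\begin{equation}\label{keyz}
1.147\,h(z)\le z\,\big[a\sinh(0.65z)+c\sinh z\big],\qquad h(z)=\max_u\,(z-u)\sinh u .
\end{equation}
The maximizer $u\in[0,z]$ solves $u+\tanh u=z$.

\emph{The range $z\le2.5$.} Since $\tanh(1.625)>0.92>0.875$, concavity gives $\tanh(0.65z)\ge0.35z$. So $u\le0.65z$. As $\sinh u/u$ increases and $u(z-u)\le z^2/4$,
\[
h(z)\le\frac z4\,\frac{\sinh(0.65z)}{0.65}.
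\]
The right side of (\ref{keyz}) is at least $(0.65a+c)\,z\sinh(0.65z)/0.65$. This suffices, because $0.65a+c>0.28676>1.147/4$.

\emph{The range $z\ge2.5$.} We have $h(z)\le\frac12\max_u(z-u)e^u=\frac12e^{z-1}$, and $1.147/e<0.42196$. It is therefore enough to show that $f-r\ge0.42196$, where
\[
f(z)=z\,(ae^{-0.35z}+c),\qquad r(z)=z\,(ae^{-1.65z}+ce^{-2z}).
\]
On this range $r$ decreases. The function $f$ is concave for $z<40/7$ and convex for $z>40/7$. Direct evaluation gives
\begin{gather*}
f'(2.5)>0,\qquad f'(9.8)<-0.0007,\qquad 0<f'(10)<0.00051,\\
f(2.5)>0.486,\qquad f(7)>0.450,\qquad f(10)>0.422116,\\
r(2.5)<0.017,\qquad r(7)<0.00003 .
\end{gather*}
Thus $f'$ changes sign exactly once on $[2.5,9.8]$, from positive to negative. On $[2.5,7]$ we get $f-r>0.450-0.017=0.433$. On $[7,\infty)$ the function $f$ is convex with its minimum in $[9.8,10]$, so
\[
f-r\ge f(10)-0.2f'(10)-r(7)>0.42198 .
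\]
This proves (\ref{keyz}). \qed

\section{Maximum of the function (\ref{Phi})}
\label{ap:low}

With $y=10.5\,(1.146-\lambda)$ we have
\begin{align*}
\Phi'(\lambda)&=8.02\,(1.146-2\lambda)+10.5\,(y-1)\,e^{1.533-y},\\
\Phi''(\lambda)&=-16.04+10.5^2\,(y-2)\,e^{1.533-y}.
\end{align*}
The function $(y-2)e^{-y}$ first increases and then decreases. So $\Phi''$ has at most two zeros, and $\Phi'$ at most three. Direct evaluation gives
\[
0<\Phi'(0.63)<0.039,\quad\Phi'(0.64)<-0.04,\quad0<\Phi'(0.97)<0.131,\quad\Phi'(0.98)<-0.2 .
\]
Hence $\Phi'$ has exactly three zeros. As $\Phi\to-\infty$ at both ends of the real line, its maximum is attained at the first zero, in $(0.63,0.64)$, or at the third, in $(0.97,0.98)$.

By Rolle's theorem both zeros of $\Phi''$ lie to the right of the first zero of $\Phi'$, so $\Phi$ is concave up to that point. It is also concave for $\lambda\ge0.97$, where $y<2$. Finally, $\Phi(0.63)<2.71848$ and $\Phi(0.97)<2.71783$. The tangent lines at these two points give
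\[
\max\Phi\le\max\{2.71848+0.00039,\ 2.71783+0.00131\}<2.7192 ,
\]
as claimed. \qed

\end{document}
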